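# Iterative regularization in instrumental regression with heterogeneous effects and a linear random-coefficient first stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a scalar continuous treatment whose effect varies across individuals. A randomly assigned instrument acts through $Z=A+BW$, where the random coefficients are bounded and $B$ is positive and bounded away from zero. If $(A,B)$ has a continuous positive density on a rectangle, only one average of the individual dose–response curves, with weights depending on $(A,B)$, can have identified contrasts: the average with weights $1/B$. We then take an instrument whose range is too short for every individual to reach every dose. The averaged curve is only Hölder continuous. The part of the mean response that varies with $(A,B)$ has Chebyshev coefficients decaying like $e^{-\omega(j)}$, for a regularly varying $\omega$. When the densities of $A$ and $W$ are bounded below, the curve is identified if and only if $\int^\infty\omega(t)t^{-2}dt=\infty$. No completeness condition or control function is needed. A Landweber-Fridman estimator converges at a polynomial rate when $\omega$ is linear. When the integral diverges and $\omega(t)/t\to0$, we find the minimax risk on the scale of this integral, with its exact constant. On that scale, observing $(A,B)$ would bring no gain.

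*Keywords:* Instrumental variable, Heterogeneous effects, Random coefficients, Ill-posed inverse problem, Iterative method, Quasi-analytic class

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Nonparametric instrumental regression estimates the function $\varphi$ in
$$Y=\varphi(Z)+\varepsilon,\qquad \mathbb E(\varepsilon|W)=0, \tag{1.1}$$
where $Z$ is endogenous and $W$ is an instrument [Newey & Powell (2003)]. Johannes, Van Bellegem & Vanhems (2010) regularize this inverse problem by the Landweber-Fridman iteration. They obtain polynomial rates under a strong source condition and logarithmic rates under a weak one. The model requires the conditional expectation operator to be injective, a condition known as completeness. It also gives everybody the same curve.

Suppose that $Z$ is schooling, $Y$ is income and $W$ is a randomly assigned subsidy. People differ in what they gain from schooling and in how strongly they react to the subsidy, and the two differences are likely to be related. A simple model with both features is
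$$Y=Y(Z),\qquad Z=A+BW,\qquad W\ \text{independent of}\ (A,B,Y(\cdot)), \tag{1.2}$$
where $Y(z)$ is the outcome that the individual would have at dose $z$. It is natural to ask which curve then replaces $\varphi$, and how well it can be estimated.

Most existing answers reduce the first stage to one unobservable, which serves as a control function [Newey, Powell & Vella (1999), Imbens & Newey (2009), Torgovitsky (2015), Masten & Torgovitsky (2016)]. The closest work is Florens, Heckman, Meghir & Vytlacil (2008). They identify the mean of a common nonparametric curve plus a random polynomial, without large support, when the first stage is monotone in a scalar unobservable. Sunada (2026) treats an additive outcome equation with a nonseparable first stage. Chen, Zhang & Cui (2026) identify the mean curve under an additivity restriction on the treatment density.

With two random coefficients, the conditional rank of $Z$ is in general not a control function [Imbens (2007), Kasy (2011)]. Obstacles to identification are shown by Hoderlein, Holzmann & Meister (2017) and in the corrigendum to Kasy (2014) by Hoderlein, Holzmann, Kasy & Meister (2017). The Wald ratio remains an average effect, but it mixes different doses [Angrist, Graddy & Imbens (2000)].

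This paper studies the *inverse-compliance curve*
$$\varphi(z)=\frac{\mathbb E\{Y(z)/B\}}{\mathbb E(1/B)}. \tag{1.3}$$
Its weights are positive and do not depend on the dose, so it inherits any monotonicity or concavity shared by the individual curves. We work with a scalar treatment, bounded coefficients, a slope that is positive and bounded away from zero, and densities bounded below. There are three results.

1. If $(A,B)$ has a continuous positive density on a rectangle, no other weighting by $(A,B)$ gives an identified contrast. This holds even for quadratic mean responses.
2. For a short instrument, $\varphi$ is identified exactly when the *selection term* $\mathbb E\{Y(z)|A,B\}-\varphi(z)$ is confined to a quasi-analytic class, within a regular scale of classes. The curve $\varphi$ need only be Hölder continuous.
3. An iterative estimator has a polynomial rate for analytic selection terms. For the larger quasi-analytic classes, the minimax risk $\mathcal R_n$ satisfies
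$$\Phi(\log n)-\Phi\{\log(1/\mathcal R_n)\}\to\tfrac\pi2\,\Gamma .$$
Here $\Phi$ is the Carleman integral of the class. The constant $\Gamma$ is the longest distance from a dose of interest to the doses an individual can reach.

Several tools are classical. The criterion in the second result is that of Denjoy and Carleman, in Beurling's form for polynomial approximation [Koosis (1988)]. The propagation of smallness in such classes, and the constant $\pi/2$, go back to Hirschman (1950) and Bang (1953). The continuation of low frequencies is in the spirit of John (1960). Gaillac & Gautier (2022) exploit analyticity for exogenous random coefficients with limited variation. The difficulty here is that $(A,B)$ is unobserved and $\varphi$ is rough, so the observed regression need not be smooth. We remove $\varphi$ by a $2\times2$ determinant. We then continue one aggregate of the unobserved individuals from dose to dose, changing the determinant at each step.

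Section 2 gives the assumptions and the identification results. Section 3 builds the estimator. Sections 4 and 5 contain the upper and lower risk bounds. The technical lemmas are in the Appendix.

## 2 Model and assumptions

Fix $\alpha,\ell>0$ and $\bar b>1$ with $\alpha+\bar b\ell<1$, together with $s\in(0,1]$ and $L\geqslant2$. Put $J=[-\alpha,\alpha]$ and $\Theta=J\times[1,\bar b]$. The lower bound $1$ on the slope fixes the unit of $W$. We observe $n$ independent copies of $(Y,Z,W)$ from (1.2), and $\|\cdot\|_J$ is the norm of $L^2(J)$.

**Assumption 2.1** (First stage). *The pair $(A,B)$ takes values in $\Theta$, and $\mathbb P(A\in E)\geqslant|E|/L$ for every interval $E\subset J$. The instrument takes values in $[-\ell,\ell]$ and has a density at least $1/L$ there.*

Both laws are unknown, and no smoothness is required of them. All doses lie in $[-1,1]$. For $z$ in that interval, write
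$$m(z;a,b)=\mathbb E\{Y(z)|A=a,B=b\}=\varphi(z)+u(z;a,b),$$
with $\varphi$ given by (1.3). Then $\mathbb E(Y|A,B,W)=m(Z;A,B)$ and $\mathbb E\{u(z;A,B)/B\}=0$. The regularity of the selection term $u$ is described by a function $\omega$.

**Assumption 2.2** (Regularity scale). *We have $\omega(t)=t\,r(t)$ for $t\geqslant0$, where $r$ is continuous, positive, non-increasing and such that $r(2t)/r(t)\to1$ as $t\to\infty$. The function $\omega$ is strictly increasing.*

**Assumption 2.3** (Outcome). *We have $\mathbb E(Y^2|W)\leqslant L^2$, $|\varphi|\leqslant L$ and $|\varphi(z)-\varphi(z')|\leqslant L|z-z'|^s$. With $T_j$ the Chebyshev polynomials,*
$$u(z;a,b)=\sum_{j\geqslant0}u_j(a,b)T_j(z),\qquad \sum_{j\geqslant0}e^{2\omega(j)}\,\mathbb E\,u_j(A,B)^2\leqslant L^2 .$$

Let $\mathcal P$ be the class of structures satisfying these assumptions. The constants $c,C$ may depend on $\mathcal P$ and on fixed tuning constants, but not on $n$ or on the member of $\mathcal P$.

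*Example 2.1.* The choice $\omega(t)=rt$ describes analytic selection terms. It covers a common Hölder curve plus a random polynomial of fixed degree with bounded coefficients, for $L$ large enough. It also covers additive errors, where $u$ does not depend on $z$ and $\varphi$ is the structural function up to a constant. In all cases, heterogeneity whose conditional mean does not vary with $(A,B)$ needs no smoothness. □

Write $r(\infty)=\lim_{t\to\infty}r(t)$ and define
$$\Phi(t)=\int_1^{\omega^{-1}(t)}\frac{\omega(\xi)}{\xi^2}\,d\xi,\qquad \varrho(t)=r\{\omega^{-1}(t)\}.$$
The functions $\omega$ and $\omega^{-1}$ are regularly varying with index one [Bingham, Goldie & Teugels (1987, Theorems 1.2.1 and 1.5.12)]. Hence $\omega(t)\geqslant\sqrt t$ for large $t$. Moreover, as $t\to\infty$ and locally uniformly in $c>0$,
$$\frac{\omega^{-1}(ct)}{\omega^{-1}(t)}\to c,\qquad \Phi(ct)-\Phi(t)=\{\log c+o(1)\}\,\varrho(t). \tag{2.1}$$

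The first theorem explains the choice of the target.

**Theorem 2.1.** *Fix a law of $(A,B,W)$ satisfying Assumption 2.1, in which $(A,B)$ has a continuous positive density $f_{AB}$ on $\Theta$. Let $\mathbb E\,p(A,B)=1$, and let $z_0\neq z_1$ belong to $J$. Suppose that*
$$\mathbb E\big[p(A,B)\{m(z_1;A,B)-m(z_0;A,B)\}\big]$$
*is identified among the members of $\mathcal P$ that have this first stage and whose $m$ is quadratic in $z$. Then $p(A,B)=B^{-1}/\mathbb E(B^{-1})$ almost surely.*

*Proof.* Take a smooth $\psi$ with compact support in the interior of $\Theta$ and an affine function $e$. For small $\eta>0$, set
$$m(z;a,b)=\eta\,e(z)\,\frac{\psi+b\,\partial_b\psi+(a-z)\partial_a\psi}{f_{AB}(a,b)} .$$
Let $Y(z)=\operatorname{sign}\{m(z;A,B)-V\}$, where $V$ is uniform on $[-1,1]$ and independent of $(A,B,W)$. This structure belongs to $\mathcal P$ and has conditional mean $m$.

On the line $a=z-bw$, the numerator of the fraction is the derivative in $b$ of $b\,\psi(z-bw,b)$. It integrates to zero, so $\mathbb E(Y|Z,W)=0$. Since $Y$ is binary, the observations have the same law as for $\eta=0$. The contrast must therefore vanish.

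Choosing $e$ to vanish at one of the two doses gives
$$\int p\,\{\psi+b\,\partial_b\psi+(a-z_i)\partial_a\psi\}\,da\,db=0,\qquad i=0,1 .$$
The difference of these equations shows that $p$ does not depend on $a$. Either equation then reduces to $\int p\,b\,\partial_b\psi=0$, so $bp$ is constant. □

In particular, the contrasts of the unweighted curve $\mathbb EY(z)$ are not identified. That curve differs from $\varphi$ by $\operatorname{Cov}\{Y(z),1/B\}/\mathbb E(1/B)$.

The weight $1/B$ has a simple origin. As $w$ moves at unit speed, an individual spends a time proportional to $1/B$ near each dose. If $\ell\geqslant2\alpha$, everybody crosses all of $J$. For a bounded $\psi$ supported in $J$, we then have
$$\int_{-\ell}^{\ell}\mathbb E\{Y\psi(Z)|W=w\}\,dw=\int\psi(z)\,\mathbb E\{Y(z)/B\}\,dz .$$
The same identity holds with $1$ in place of $Y$, and $\varphi$ follows.

From now on the instrument is *short*: $\ell<2\alpha$. It may be arbitrarily short. The individual $(a,b)=(-\alpha,1)$ never goes beyond the dose $\ell-\alpha$. In the angle $\arcsin z$, which is the natural metric for Chebyshev series, the distance from that dose to $\alpha$ is
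$$\Gamma=\arcsin\alpha+\arcsin(\alpha-\ell)>0 .$$

**Theorem 2.2.** *Let $\ell<2\alpha$. The restriction of $\varphi$ to $J$ is identified in $\mathcal P$ if and only if $\Phi(\infty)=\infty$. If $\Phi(\infty)<\infty$, identification fails even when $(A,B)$ is observed.*

The proof is in Appendix D.

## 3 Estimation and regularization

### 3.1 Smoothing step

Fix $\rho\in(0,\ell/8]$. Let $k$ be an even $C^\infty$ probability density that is positive on $(-\rho,\rho)$ and zero elsewhere. For $|z|\leqslant1$ and $w\in\mathbb R$, define
$$f(z,w)=\mathbb E\Big\{\frac1B\,k\Big(\frac{z-A}B-w\Big)\Big\},\qquad g(z,w)=\mathbb E\Big\{\frac{m(z;A,B)}B\,k\Big(\frac{z-A}B-w\Big)\Big\}.$$
For $|w|\leqslant\ell-\rho$ and bounded $\psi$, a change of variable gives
$$\int k(x-w)\,\mathbb E\{Y\psi(Z)|W=x\}\,dx=\int\psi(z)g(z,w)\,dz, \tag{3.1}$$
and likewise for $f$ with $1$ in place of $Y$. Thus $f$ and $g$ are identified on $Q=J\times[-\ell+\rho,\ell-\rho]$. The function $f$ is smooth, with bounded derivatives. By Assumption 2.1, $f(z,0)\geqslant c_0>0$ on $J$.

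The dual of the Sobolev space $H^2(\Theta)$ is a Hilbert space. It contains the finite signed measures, with norm at most $C$ times the total variation. Its elements satisfy $|\langle\nu,\psi\rangle|\leqslant C\|\nu\|\,\|\psi\|_{C^2(\Theta)}$. Let $\mathcal M$ be the Hilbert space of sequences $\mu=(\mu_j)_{j\geqslant0}$ in this dual such that
$$\langle\mu_j,1/b\rangle=0\ \text{ for all } j,\qquad \|\mu\|^2:=\sum_je^{2\omega(j)}\|\mu_j\|^2<\infty .$$
Define
$$R\mu(z,w)=\sum_jT_j(z)\Big\langle\mu_j,\ \frac1b\,k\Big(\frac{z-a}b-w\Big)\Big\rangle .$$
Since $|T_j|\leqslant1$ and $|T_j'|\leqslant j^2$, the function $R\mu$ is bounded and Lipschitz, with constants $C\|\mu\|$.

The true structure gives an element $\mu^\circ$ of $\mathcal M$, namely $\mu_j^\circ=u_j\,d\mathbb P_{AB}$. It satisfies $\|\mu^\circ\|\leqslant C$ and $g=\varphi f+R\mu^\circ$. We eliminate $\varphi$ by setting
$$\mathcal K\mu(z,w)=f(z,0)R\mu(z,w)-f(z,w)R\mu(z,0),$$
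$$v(z,w)=f(z,0)g(z,w)-f(z,w)g(z,0).$$
This yields a linear equation in $L^2(Q)$ with an unknown but estimable operator:
$$v=\mathcal K\mu^\circ,\qquad \varphi(z)=\frac{g(z,0)}{f(z,0)}-h_{\mu^\circ}(z),\qquad h_\mu(z):=\frac{R\mu(z,0)}{f(z,0)} . \tag{3.2}$$
The ratio $g(z,0)/f(z,0)$ is a weighted regression of $Y$ on $Z$, and $h_{\mu^\circ}$ is its bias. The operator $\mathcal K$ need not be injective, since only $h_{\mu^\circ}$ is required.

### 3.2 Estimation of $f$ and $g$

Let $I_i$ be the set of points of $[-\ell,\ell]$ that are closer to $W_i$ than to any other observation. Weighting by $|I_i|$ avoids estimating the density of $W$, as in Lewbel & Schennach (2007). Put $d=n^{s/4}$ and $k_d(x)=d\,k(dx)$. On $Q$, define
$$\hat g(z,w)=\sum_{i=1}^n|I_i|\,Y_i\,k(W_i-w)\,k_d(z-Z_i),$$
and define $\hat f$ in the same way with $1$ in place of $Y_i$. Both are clipped at a fixed bound for $|f|$ and $|g|$ over $\mathcal P$. Write $\delta_n=n^{-s^2/8}$.

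**Proposition 3.1.** *Uniformly over $\mathcal P$ and over points of $Q$, we have $\mathbb E\{(\hat f-f)^2+(\hat g-g)^2\}\leqslant C\delta_n^4$.*

*Proof.* Clipping can only reduce the error. We treat $\hat g$; the proof for $\hat f$ is identical. Let $D(x)=\min_i|x-W_i|$. Then $\mathbb P\{D(x)>y\}\leqslant e^{-ny/L}$, so $\mathbb ED(x)^p\leqslant Cn^{-p}$ for each fixed $p>0$.

The function
$$\Lambda(x)=k(x-w)\,\mathbb E\{m(A+Bx;A,B)\,k_d(z-A-Bx)\}$$
is $s$-Hölder with constant $Cd^2$. By (3.1) and the Hölder continuity of $g$, its integral is $g(z,w)+O(d^{-s})$. Given the instruments, the unclipped estimator has mean $\sum_i|I_i|\Lambda(W_i)$. This differs from $\int\Lambda$ by at most $Cd^2\int D^s$. The conditional variance is at most $Cd^2\sum_i|I_i|^2\leqslant4Cd^2\int D$.

The mean square error is therefore at most $C(d^{-2s}+d^4n^{-2s}+d^2/n)\leqslant Cn^{-s^2/2}$. □

### 3.3 Regularization iterative step

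Define $\hat{\mathcal K}$ and $\hat v$ by substituting $\hat f$ and $\hat g$ for $f$ and $g$. With $\gamma=1/\max(1,\|\hat{\mathcal K}\|^2)$, the Landweber-Fridman iteration in $\mathcal M$ is
$$\hat\mu^{(0)}=0,\qquad \hat\mu^{(i+1)}=\hat\mu^{(i)}+\gamma\,\hat{\mathcal K}^\star\big(\hat v-\hat{\mathcal K}\hat\mu^{(i)}\big).$$
We stop after $K=\lceil\delta_n^{-2}\rceil$ steps and set
$$\hat\varphi(z)=\frac{\hat g(z,0)-R\hat\mu^{(K)}(z,0)}{\hat f(z,0)}, \tag{3.3}$$
clipped to $[-L,L]$, with the value $0$ where the denominator vanishes.

The iteration starts from the biased regression of $Y$ on $Z$ and corrects it. Johannes et al. (2010) use a start of this kind in their simulations. The stopping index does not depend on $\omega$, although the norm of $\mathcal M$ does.

## 4 Convergence under a short instrument

**Theorem 4.1.** *Let $\ell<2\alpha$ and $\epsilon>0$. There are $\rho,r_0>0$, depending only on $(\epsilon,\alpha,\ell,\bar b,s)$, with the following property. If $\Phi(\infty)=\infty$ and $r(\infty)<r_0$, then for all large $n$ the estimator (3.3) satisfies*
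$$\sup_{\mathcal P}\mathbb E\|\hat\varphi-\varphi\|_J^2\leqslant e^{-t_n},\qquad\text{where}\quad \Phi(t_n)=\Phi(\log n)-\frac\pi2\Gamma-\epsilon .$$

*Proof.* By Proposition 3.1, the clipping and Markov's inequality, the event
$$\|\hat{\mathcal K}-\mathcal K\|\leqslant\delta_n,\qquad \|\hat v-\hat{\mathcal K}\mu^\circ\|\leqslant\delta_n$$
has probability at least $1-C\delta_n^2$. The clipping also gives $c\leqslant\gamma\leqslant1$.

Put $U=I-\gamma\hat{\mathcal K}^\star\hat{\mathcal K}$ and $\mu=\hat\mu^{(K)}-\mu^\circ$. Then
$$\mu=-U^K\mu^\circ+\gamma\sum_{i<K}U^i\hat{\mathcal K}^\star(\hat v-\hat{\mathcal K}\mu^\circ).$$
For $0<x\leqslant1$ we have $1-(1-x)^K\leqslant\min(1,\sqrt{Kx})$ and $\sqrt x(1-x)^K\leqslant K^{-1/2}$. On the event, the spectral calculus therefore gives
$$\|\mu\|\leqslant C+\sqrt K\delta_n\leqslant C,\qquad \|\hat{\mathcal K}\mu\|\leqslant CK^{-1/2}+\delta_n .$$
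Hence $\|\mathcal K\mu\|\leqslant C\delta_n$.

Apply Lemma B.1 to $\mu/C$, with $\epsilon/2$ and $t=\frac14\log(1/\delta_n)$. It gives $\sup_J|h_\mu|\leqslant Ce^{-t'}$, where $\Phi(t')=\Phi(t)-\pi\Gamma/2-\epsilon/2$. Still on the event, (3.2) implies
$$|\hat\varphi(z)-\varphi(z)|\leqslant|h_\mu(z)|+C\{|\hat g-g|+|\hat f-f|\}(z,0).$$
Where $\hat f(z,0)\geqslant c_0/2$, this follows by comparing the two ratios. Elsewhere it follows from $|\hat\varphi-\varphi|\leqslant2L$.

The risk is thus at most $C(e^{-2t'}+\delta_n^2)$. Since $t'\leqslant t$ and $t'\to\infty$, this is at most $e^{-t'}$ for large $n$. Finally, (2.1) gives $\Phi(\log n)-\Phi(t)\to r(\infty)\log(32/s^2)$. The limit is below $\epsilon/2$ if $r_0$ is small, and then $t'\geqslant t_n$. □

*Remark 4.1.*

1. If $r(\infty)\geqslant r_0$, replace $r$ by the constant $r_0/2$, which enlarges the class. For a constant $r$ we have $\Phi(t)=r\log(t/r)$, so the bound is a negative power of $n$. Every analytic class therefore admits a polynomial rate, however short the instrument is.
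2. No injectivity, source or link condition is imposed on the conditional expectation operator of (1.1).

## 5 Optimality

Let $\mathcal R_n=\inf_{\tilde\varphi}\sup_{\mathcal P}\mathbb E\|\tilde\varphi-\varphi\|_J^2$. Let $\mathcal R_n^{\rm obs}\leqslant\mathcal R_n$ be the same quantity when the pairs $(A_i,B_i)$ are also observed. Those pairs would be a perfect control function.

**Theorem 5.1.** *Let $\ell<2\alpha$ and $\epsilon>0$. There is $r_0>0$, depending only on $(\epsilon,\alpha,\ell,\bar b)$, such that if $\Phi(\infty)=\infty$ and $r(\infty)<r_0$, then for all large $n$*
$$\mathcal R_n^{\rm obs}\geqslant e^{-t_n},\qquad\text{where}\quad\Phi(t_n)=\Phi(\log n)-\frac\pi2\Gamma+\epsilon .$$

*Proof.* Let $A$, $B$ and $W$ be independent and uniform on their ranges. For small $\sigma>0$, put $E=[-\alpha,-\alpha+\sigma]\times[1,1+\sigma]$. Individuals in $E$ only receive doses up to
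$$z_1=-\alpha+\sigma+(1+\sigma)\ell<\alpha .$$
Let $\vartheta_0=\arccos\alpha$, $\vartheta_1=\arccos z_1$ and $\Gamma'=\vartheta_1-\vartheta_0$. Then $\Gamma'\to\Gamma$ as $\sigma\to0$.

For $G=\sum_jc_jT_j$ and an independent standard normal $\varepsilon$, consider
$$Y(z)=\eta\,G(z)\,1_E(A,B)+\varepsilon . \tag{5.1}$$
Here $\varphi=\eta\kappa G$, where $\kappa=\mathbb E(1_E/B)/\mathbb E(1/B)>0$. The structure belongs to $\mathcal P$ if $\eta^2\sum_je^{2\omega(j)}c_j^2$ is below a small constant.

Take $\beta$ and $H$ from Lemma C.1, with its parameter equal to $\sigma$. Put $t_1=2\log n$ and define $t_0$ by
$$\beta\{\Phi(Ht_1)-\Phi(t_0)\}=\Gamma'-3\sigma .$$
Then $t_0\to\infty$. By (2.1), $t_0\leqslant t_1/(8H)$ for large $n$ if $r_0$ is small.

The lemma provides $F$ and $G_0(\vartheta)=\sum_jc_j\cos j\vartheta$. The mean of $F$ is at most $\Gamma'-2\sigma$ for large $n$, so Markov's inequality gives $F(\Gamma'-\sigma)\geqslant\sigma/\pi$. Hence $G_0\geqslant(\sigma/\pi)^2$ on $[\vartheta_0,\vartheta_0+\sigma]$, while $G_0=0$ on $[\vartheta_1,\pi]$.

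Let $G=\sum_{\omega(j)\leqslant t_1}c_jT_j$ and $\eta=c\,e^{-4Ht_0}$. By (C.1), the structure (5.1) is in $\mathcal P$ if $c$ is small. Writing $c_j^2=|c_j|^{1/2}|c_j|^{3/2}$ and using both bounds in (C.1), we get
$$\int_0^\pi\{G(\cos\vartheta)-G_0(\vartheta)\}^2d\vartheta\leqslant C\sum_{\omega(j)>t_1}c_j^2\leqslant\frac{Ce^{2Ht_0}}n\leqslant\frac C{\sqrt n}.$$
It follows that $\|\varphi\|_J^2\geqslant c\eta^2$ for large $n$.

The density of $Z$ is bounded. The Kullback-Leibler divergence between (5.1) and the structure with $\eta=0$, for samples that include $(A_i,B_i)$, is therefore
$$\frac{n\eta^2}2\,\mathbb E\{G(Z)^21_E\}\leqslant Cn\eta^2\int_{\vartheta_1}^\pi G(\cos\vartheta)^2d\vartheta\leqslant C\eta^2e^{2Ht_0}\to0 .$$
The two-point bound [Tsybakov (2009, Theorem 2.2)] gives $\mathcal R_n^{\rm obs}\geqslant c\eta^2\geqslant e^{-9Ht_0}$. By (2.1),
$$\Phi(9Ht_0)=\Phi(\log n)-\frac{\Gamma'-3\sigma}\beta+r(\infty)\log(18H^2)+o(1).$$
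Since $\beta\to2/\pi$ as $\sigma\to0$, it remains to choose first $\sigma$ and then $r_0$ small. □

**Corollary 5.1.** *Let $\ell<2\alpha$, $\Phi(\infty)=\infty$ and $r(\infty)=0$. Then*
$$\lim_{n\to\infty}\big[\Phi(\log n)-\Phi\{\log(1/\mathcal R_n)\}\big]=\frac\pi2\,\Gamma,$$
*and the same limit holds for $\mathcal R_n^{\rm obs}$.*

*Proof.* Theorems 4.1 and 5.1 apply for every $\epsilon>0$. □

*Remark 5.1.*

1. For $\omega(t)=\kappa t/\log(e+t)$, we have $\Phi(t)=\kappa\log\log t+\text{const}+o(1)$. The corollary gives
$$\mathcal R_n=\exp\{-(\log n)^{\theta+o(1)}\},\qquad\theta=e^{-\pi\Gamma/(2\kappa)} .$$
For $\omega(t)=t/\log^2(e+t)$, the curve is no longer identified. The same is true of any larger class, such as a Sobolev ellipsoid.
2. For $\omega(t)=rt$, the two theorems give $n^{-\theta_+}\leqslant\mathcal R_n\leqslant n^{-\theta_-}$ for large $n$, where $r\log(1/\theta_\pm)\to\pi\Gamma/2$ as $r\to0$. We do not determine the exact exponent at a fixed $r$.
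3. The limit in the corollary does not involve $s$ or $\bar b$. On this scale, the whole cost comes from individuals who never reach the dose. The roughness of $\varphi$ and the unobserved first stage add nothing to it.
4. The estimator uses the constants that define $\mathcal P$. Adaptation to $\omega$ and finite sample performance are not studied here.

# APPENDIX

## A Propagation of smallness in a strip

**Lemma A.1.** *Let $P$ be entire, and let $\varrho,\tau,H>0$ and $M,C_1\geqslant1$. Suppose that $|P|\leqslant M$ on the strip $|\operatorname{Im}x|\leqslant\varrho$ and that $|P|\leqslant C_1e^{-\tau/2}$ on the real interval $[x_0-2\varrho,x_0]$. Then*
$$|P(x)|\leqslant C_1M\exp\Big(-\frac\tau4e^{-\pi H/2}\Big)\qquad\text{for }x_0\leqslant x\leqslant x_0+H\varrho .$$

*Proof.* Take $x_0=0$ and put $\zeta=e^{\pi x/(2\varrho)}$, so that $\operatorname{Re}(1/\zeta)\geqslant0$ on the strip. The function
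$$\tilde P=\frac{P\exp(-\tau e^{-\pi}/\zeta)}{C_1M}$$
is bounded by $1$ on the strip and by $e^{-\tau/2}$ on $(-\infty,0]$.

The map $x\mapsto\sqrt{\zeta^2-1}$ sends the open strip minus this half-line onto the right half-plane, and sends the half-line to the segment between $-i$ and $i$. At $x>0$, the harmonic measure of the half-line is therefore $\frac2\pi\arcsin(1/\zeta)\geqslant2/(\pi\zeta)$.

The two-constants theorem [Ransford (1995, Theorem 4.3.7)] bounds $\log|\tilde P(x)|$ by $-\tau/2$ times this measure. Hence
$$|P(x)|\leqslant C_1M\exp\{-\tau(\pi^{-1}-e^{-\pi})/\zeta\}.$$
The result follows from $\pi^{-1}-e^{-\pi}>1/4$. □

## B Stability of the inversion

**Lemma B.1.** *Let $\ell<2\alpha$ and $\epsilon>0$. There are $\rho,r_0>0$, depending only on $(\epsilon,\alpha,\ell)$, such that the following holds if $\Phi(\infty)=\infty$ and $r(\infty)<r_0$. For all large $t$, uniformly over first stages satisfying Assumption 2.1, the bounds $\|\mu\|\leqslant1$ and $\|\mathcal K\mu\|\leqslant e^{-3t}$ imply*
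$$\sup_J|h_\mu|\leqslant Ce^{-t'},\qquad\text{where}\quad\Phi(t')=\Phi(t)-\frac\pi2\Gamma-\epsilon .$$

*Proof.* Put $z_*=-\alpha+\ell-4\rho$ and $\Gamma_\rho=\arcsin\alpha-\arcsin z_*$, so that $\Gamma_\rho\to\Gamma$ as $\rho\to0$. Choose $\rho$ small and $H$ large, and set $q=\frac18e^{-\pi H/2}$. Then choose $r_0\leqslant1$ so small that
$$\Big(\frac\pi2+\frac3H\Big)(\Gamma_\rho+Hr_0)\leqslant\frac\pi2\Gamma+\epsilon,\qquad 2r_0\leqslant\ell-4\rho,\qquad 16r_0^2\leqslant q\rho^2 . \tag{B.1}$$

*Step 1: reduction to one aggregate.* On $J\times\mathbb R$, let $\Delta=R\mu-h_\mu f$. This function is bounded by $C$ and vanishes for $|w|\geqslant C$. On $Q$ it equals $\mathcal K\mu/f(z,0)$.

The function $\mathcal K\mu$ is $C$-Lipschitz on the rectangle $Q$, so its supremum is at most $C\|\mathcal K\mu\|^{1/2}$. For large $t$, therefore,
$$|\Delta|\leqslant e^{-t}\quad\text{on }Q. \tag{B.2}$$
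Since $\langle\mu_j,1/b\rangle=0$, we have
$$\int_{\mathbb R}\Delta(z,w)\,dw=-h_\mu(z)\,\mathbb E(1/B).$$
By (B.2), it suffices to bound the integrals over $w\geqslant\ell-3\rho$ and over $w\leqslant-\ell+3\rho$. The reflection $(z,a,w)\mapsto(-z,-a,-w)$ exchanges them. We thus consider only
$$S(z)=\int_{\ell-3\rho}^\infty\Delta(z,w)\,dw .$$
If $z\leqslant z_*$, then $(z-a)/b\leqslant\ell-4\rho$ on $\Theta$. Both $f(z,w)$ and $R\mu(z,w)$ then vanish for $w\geqslant\ell-3\rho$. Hence $S=0$ on $[-\alpha,z_*]$.

*Step 2: an entire approximation.* Fix a large level $\tau\leqslant t$. Put $\varrho=\varrho(\tau)$, which is at most $r_0$, and put $N=\lfloor\omega^{-1}(\tau)\rfloor$ and $\lambda=\tau/\rho^2$.

For a measurable $\chi$ with $|\chi|\leqslant1$, the function
$$\chi_\lambda(x)=\sqrt{\lambda/\pi}\int\chi(y)e^{-\lambda(x-y)^2}dy$$
is entire and satisfies $|\chi_\lambda(x)|\leqslant e^{\lambda(\operatorname{Im}x)^2}$. If $\chi$ is the indicator of an interval, then $|\chi_\lambda-\chi|\leqslant e^{-\tau}$ at real points farther than $\rho$ from its endpoints.

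Let $\chi^0=1_{[-\rho,\rho]}$ and $\chi^+=1_{[\ell-3\rho,\infty)}$. Write $F[\chi]=\int F(z,w)\chi(w)\,dw$, and let $\mu^N$ retain the components $j\leqslant N$ of $\mu$. Define
$$P=f[\chi^0_\lambda]\;R\mu^N[\chi^+_\lambda]-f[\chi^+_\lambda]\;R\mu^N[\chi^0_\lambda],\qquad z=\sin x .$$
We have
$$R\mu^N[\chi_\lambda]=\sum_{j\leqslant N}T_j(z)\Big\langle\mu_j,\ \frac1b\,(k*\chi)_\lambda\Big(\frac{z-a}b\Big)\Big\rangle,$$
and a similar formula holds for $f[\chi_\lambda]$. Thus $P$ is an entire function of $x$.

On the strip $|\operatorname{Im}x|\leqslant\varrho$, the point $z$ is bounded and $|\operatorname{Im}z|\leqslant2\varrho$. Derivatives in $(a,b)$ can be put on $k*\chi$, and $b\geqslant1$. The test functions therefore have $C^2(\Theta)$ norm at most $Ce^{4\lambda\varrho^2}$.

On the same strip, $|T_j(\sin x)|\leqslant e^{j\varrho}\leqslant e^{\omega(j)}$ for $j\leqslant N$, because $r$ is non-increasing. The Cauchy-Schwarz inequality and (B.1) give
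$$|P|\leqslant C\sqrt{N+1}\;e^{8\lambda\varrho^2}\leqslant C\tau e^{q\tau/2}. \tag{B.3}$$

Now let $x$ be real, with $z\in J$. Since
$$\sum_{j>N}\|\mu_j\|\leqslant\Big(\sum_{j>N}e^{-2\omega(j)}\Big)^{1/2}\leqslant Ce^{-\tau/2},$$
replacing $\mu^N$ by $\mu$ changes $P$ by $O(e^{-\tau/2})$. We may then replace $R\mu$ by $\Delta$, since the terms in $h_\mu$ cancel in the determinant.

By (B.2) and the localization of $\chi_\lambda$,
$$\Delta[\chi^0_\lambda]=O(e^{-\tau}),\qquad\Delta[\chi^+_\lambda]=S+O(e^{-\tau}).$$
Therefore
$$P=f[\chi^0_\lambda]\,S+O(e^{-\tau/2}),\qquad c\leqslant f[\chi^0_\lambda]\leqslant C . \tag{B.4}$$
The lower bound holds because $f$ is nonnegative and Lipschitz, $f(z,0)\geqslant c_0$, and $\chi^0_\lambda\geqslant c$ on $[-\rho,\rho]$.

*Step 3: one move.* Suppose that $|S(\sin x)|\leqslant e^{-\tau}$ for $-\arcsin\alpha\leqslant x\leqslant x_0$, where $\arcsin z_*\leqslant x_0<\arcsin\alpha$. By (B.1), this interval contains $[x_0-2\varrho,x_0]$. By (B.4), $|P|\leqslant Ce^{-\tau/2}$ there.

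Apply Lemma A.1 with the bound (B.3), and then use (B.4) again. For $x_0\leqslant x\leqslant\min(x_0+H\varrho,\arcsin\alpha)$, we obtain
$$|S(\sin x)|\leqslant C\tau e^{q\tau/2-2q\tau}+Ce^{-\tau/2}\leqslant e^{-q\tau},$$
provided that $\tau$ is large. One move thus advances the endpoint by $H\varrho(\tau)$ and lowers the level from $\tau$ to $q\tau$. Since $\log8<3$, relation (2.1) gives, for large $\tau$,
$$\Phi(\tau)-\Phi(q\tau)\leqslant\Big(\frac\pi2+\frac3H\Big)H\varrho(\tau). \tag{B.5}$$

*Step 4: iteration.* Start at $x_0=\arcsin z_*$ with level $t$. Repeat Step 3 until the distance $\Gamma_\rho$ is covered. This takes finitely many moves, since each has length at least $H\varrho(t)$. The total length is at most $\Gamma_\rho+Hr_0$.

By induction, (B.5) and (B.1) show that every level reached is at least $t'$. Since $\Phi(\infty)=\infty$, we have $t'\to\infty$ as $t\to\infty$. All levels are therefore large enough for Steps 2 and 3. We conclude that $|S|\leqslant e^{-t'}$ on $J$. □

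## C A least favourable selection term

**Lemma C.1.** *Let $0<\sigma<1/3$, $\beta=2(1+3\sigma)/\pi$ and $0<\vartheta_1<\pi$. There is $H>1$, depending only on $\sigma$, with the following property. Let $t_0$ be large and $Ht_0\leqslant t_1\leqslant\infty$, where $t_1=\infty$ is allowed only if $\Phi(\infty)<\infty$. Then there is a continuous distribution function $F$, with $F(0)=0$ and mean at most*
$$\beta\{\Phi(Ht_1)-\Phi(t_0)\}+1/\omega^{-1}(t_0),$$
*such that the cosine coefficients on $[-\pi,\pi]$ of $G_0(\vartheta)=F(\vartheta_1-\vartheta)F(\vartheta_1+\vartheta)$ satisfy*
$$|c_j|\leqslant\frac C{1+j},\qquad|c_j|\leqslant C\exp\big[4Ht_0-(1+\sigma)\min\{\omega(j),t_1\}\big]. \tag{C.1}$$

*Proof.* Since $\frac12\int_0^\infty\log(1+y^{-2})\,dy=\pi/2$, we can choose $H$ with
$$\frac\beta2\int_{1/H}^H\log(1+y^{-2})\,dy\geqslant1+2\sigma .$$
Let $F$ be the distribution function of a sum of independent exponential variables. Their rates are $\xi_i=\omega^{-1}(i/\beta)$, for the integers $i\in(\beta t_0,\beta Ht_1]$. The mean satisfies
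$$\sum_i\frac1{\xi_i}\leqslant\frac1{\omega^{-1}(t_0)}+\beta\int_{t_0}^{Ht_1}\frac{dt}{\omega^{-1}(t)} .$$
Because $r$ is non-increasing, $d\omega(\xi)\leqslant r(\xi)\,d\xi$. The last integral is therefore at most $\Phi(Ht_1)-\Phi(t_0)$.

Let $\Psi(\xi)=\prod_i(1+\xi^2/\xi_i^2)^{-1/2}$. Suppose first that $t=\omega(|\xi|)$ lies in $[Ht_0,t_1]$, and keep only the indices $i\in(\beta t/H,\beta Ht]$. For these, (2.1) gives $|\xi|/\xi_i=\{1+o(1)\}\beta t/i$ uniformly as $t_0\to\infty$. A Riemann sum then yields
$$-\log\Psi(\xi)\geqslant(1+\sigma)t .$$
Since $\Psi\leqslant1$ and $\Psi$ decreases in $|\xi|$, it follows that for every $\xi$
$$\Psi(\xi)\leqslant\exp\big[2Ht_0-(1+\sigma)\min\{\omega(|\xi|),t_1\}\big]. \tag{C.2}$$

The Fourier transform of $F_1(x)=e^{-x}F(x)$ has modulus at most $\Psi(\xi)/|1+i\xi|$. Moreover,
$$G_0(\vartheta)=e^{2\vartheta_1}F_1(\vartheta_1-\vartheta)F_1(\vartheta_1+\vartheta),$$
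and $G_0$ is even and supported in $[-\vartheta_1,\vartheta_1]$. The convolution formula and the Cauchy-Schwarz inequality give
$$|c_j|\leqslant C\sup_\xi\Psi(\xi)\Psi(j-\xi).$$
The function $\min(\omega,t_1)$ is non-decreasing, and it is subadditive because $r$ is non-increasing. Thus (C.2) implies the second bound in (C.1). The first bound holds because $0\leqslant G_0\leqslant1$ and $G_0$ has total variation at most $2$. □

## D Proof of Theorem 2.2

Suppose that $\Phi(\infty)=\infty$, and take $\rho$ and $r_0$ from Lemma B.1 with $\epsilon=1$. Replacing $r$ by $\min(r,r_0/2)$ enlarges $\mathcal P$. It preserves Assumption 2.2 and the divergence of $\Phi$. We may thus assume $r(\infty)<r_0$.

Two structures with the same observable law have the same $f$ and $g$ on $Q$, by (3.1). They therefore have the same $\mathcal K$ and $v$. The difference $\mu$ of their elements of $\mathcal M$ satisfies $\mathcal K\mu=0$. Normalizing $\mu$ and letting $t\to\infty$ in Lemma B.1 gives $h_\mu=0$. By (3.2), the two curves coincide on $J$.

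Suppose now that $\Phi(\infty)<\infty$. Use the first stage and the notation of the proof of Theorem 5.1. Apply Lemma C.1 with $t_1=\infty$ and with $t_0$ so large that the mean of $F$ is at most $\Gamma'/2$. Put $G(\cos\vartheta)=G_0(\vartheta)$.

By (C.1), $\sum_je^{2\omega(j)}c_j^2<\infty$, so (5.1) belongs to $\mathcal P$ for small $\eta>0$. The function $G$ vanishes on $[-1,z_1]$. Hence $(Y,Z,W,A,B)$ has the same law as for $\eta=0$. However, $G(\alpha)\geqslant F(\Gamma')^2\geqslant1/4$ and $G$ is continuous, so the two curves differ on $J$. □
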